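\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Wr}{Wr}

\title[One hidden layer leaves the RG orbit]{Limits of the FCDNN--RG Correspondence on Exponential Family: One Hidden Layer Leaves the RG Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gong and Xia interpret fully connected deep neural networks (FCDNNs) through the renormalization group (RG), for data with Hamiltonian $\sum_r\theta_r|x|^{2r}$ on $\R^N$. They postulate that the features have a Hamiltonian of the same form. We ask how far this postulate alone, imposed on the actual law of the features, forces their couplings onto the RG orbit of the data. For ReLU networks with $N$ features it does so when it holds exactly, and we prove a quantitative version. For $N\ge2$ the conclusion is extremely unstable: one hidden layer of width $O(\log^{6N}(1/\varepsilon))$ turns any polynomial Gibbs law of this kind into any other, up to total variation error $\varepsilon$. Off the orbit, a positive power of $\log(1/\varepsilon)$ is necessary. Earlier constructions of polylogarithmic size needed depth growing with $1/\varepsilon$. For $N=1$ the conclusion is polynomially stable: off the orbit, the least width of a single hidden layer has order between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$, and both orders occur.
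\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description and method framework}
This paper concerns the limits of the correspondence between FCDNNs and the RG proposed by Gong and Xia \cite{GX}. Their input data have density
\begin{equation}\label{eq:family}
p_\theta(x)=\frac{\e^{-\mathcal H_\theta(x)}}{\mathcal Z(\theta)},\qquad
\mathcal H_\theta(x)=\sum_{r=1}^R\theta_r|x|^{2r},\qquad x\in\R^N,\quad\theta_r>0.
\end{equation}
Their canonical RG rescales the field, and so moves the couplings within the orbit
\[
\mathcal O(\theta)=\{(s\theta_1,s^2\theta_2,\dots,s^R\theta_R):s>0\}.
\]
They assign to the feature layer a Hamiltonian of the same form, with couplings $\tilde\theta$. Their theorem states that $\tilde\theta$ converges during training to the RG fixed point, provided that the partition function and all connected correlation functions are invariant.

The natural strengthening would take the feature Hamiltonian to be the true energy of the features, drop the invariance assumptions, and allow a small error. Suppose that a network $F$ maps $X\sim p_\theta$ to features whose law is close to $p_{\tilde\theta}$. Must $\tilde\theta$ be close to $\mathcal O(\theta)$? We answer this in three steps.

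Step 1. We bound the error from below when $\tilde\theta\notin\mathcal O(\theta)$ and there are $N$ features. In particular, zero error forces the canonical RG.

Step 2. For $N\ge2$ we construct networks with one hidden layer that reach every $\tilde\theta$, with an error exponentially small in a power of the width. This is the main result. It shows that the bound of Step 1 has the correct form.

Step 3. For $N=1$ we find quantities that a ReLU network cannot increase. They exclude such a construction and give sharp polynomial rates.

\subsection{Physical principles and research objectives}
Two principles are at work in \cite{GX}: the Hamiltonian keeps its form, and the correlation functions keep their values. The second is very strong. Cumulants determine any law whose Laplace transform is finite near the origin. Invariance of all connected correlation functions therefore equates the limiting couplings with the initial ones, whatever the network does. We keep only the first principle, which we call \emph{form invariance}.

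Our reading of this principle differs from that of \cite{GX}. There the features lie in $(0,1)$, and the feature Hamiltonian is not required to describe their law. Here it is, so the feature layer is affine and can take all real values. Our results concern extensions of the theorem of \cite{GX}, and they do not use it.

Let $p=p_\theta$ on $\R^N$, and let $q=p_{\tilde\theta}$ on $\R^M$, where $\tilde\theta$ has $\tilde R$ positive entries. Write $F_\#p$ for the law of $F(X)$ and $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on densities. Put
\[
\E_L(W)=\inf_F\|F_\#p-q\|,
\]
where $F:\R^N\to\R^M$ ranges over ReLU networks with $L$ hidden layers of width at most $W$ and unrestricted weights. If $M>N$, then $F_\#p$ is singular and $\E_L(W)=2$, so we take $M\le N$. The following theorem collects our results.

\begin{theorem}\label{thm:main}
The following hold for $W\ge1$, with positive constants depending only on $N,\theta,\tilde\theta$.
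\begin{enumerate}
\item If $M=N$ and $\tilde\theta\notin\mathcal O(\theta)$, then
\[
\E_L(W)\ge\exp(-CK^2\log K),\qquad K=(W+1)^{NL}.
\]
\item If $N\ge2$ and $1\le M\le N$, then for every $\tilde\theta$,
\[
\E_1(W)\le C\exp\big(-cW^{1/(6N)}\big).
\]
\item If $M=N=1$ and $\tilde\theta\notin\mathcal O(\theta)$, then
\[
\E_L(W)\ge c(W+1)^{-2L},\qquad \E_1(W)\le CW^{-1}.
\]
Moreover $\E_1(W)\asymp W^{-1}$ if $\tilde R<R$, and $\E_1(W)\asymp W^{-2}$ if $R=1<\tilde R$.
\end{enumerate}
\end{theorem}

Thus, at every fixed depth, the width needed to reach a given off-orbit law within $\varepsilon$ is $(\log(1/\varepsilon))^{\Theta(1)}$ if $M=N\ge2$, and $\varepsilon^{-\Theta(1)}$ if $M=N=1$.

\subsection{Related works}
Mehta and Schwab \cite{MS} related deep learning to the variational RG. The framework of \cite{GX} was first developed for the Ising model in \cite{XG}. Whether a renormalized law has a Hamiltonian of the expected kind is a classical question for lattice systems \cite{EFS}.

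The closest results to part (2) use deep networks. Bailey and Telgarsky \cite{BT} pass between univariate uniform and normal laws with polylogarithmic size in Wasserstein distance. Zech and Marzouk \cite{ZM} transport analytic densities on an $N$-cube with size $O(\log^{N+1}(1/\varepsilon))$ in total variation. Both approximate a smooth transport map, with depth growing as $\varepsilon\to0$. That method cannot give polylogarithmic size at fixed depth, where uniform approximation of a non-affine $C^2$ function needs size at least a power of $1/\varepsilon$ \cite{Y}. Our power of the logarithm is larger than that of \cite{ZM}, but our depth is the least possible. To our knowledge, no polylogarithmic bound was known at any fixed depth. We borrow the idea of folding the input from \cite{BT,PMB}, where it is used to fill space. We also use the discontinuous limits of shallow networks described by Dereich, Jentzen and Kassing \cite{DJK}.

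Exact affine rigidity of piecewise affine maps appears in the identifiability theory of Kivva et al.\ \cite{KRRA} and Wu \cite{Wu}, mainly for Gaussian mixtures. The zero-error consequence of part (1) is in that spirit, and the new point is the bound. Its proof uses an inequality of Tur\'an--Nazarov type \cite{Naz} for exponentials of polynomials. We derive it from Frobenius' factorization by Wronskians, a tool used for counting zeros in \cite{VP,BKLNZ}. The fractional powers of derivatives in the proof of part (3) are familiar from free-knot spline approximation \cite{DeV}.

\subsection{Structure of the paper}
Section 2 describes the networks, the RG and the classical results that we use. Sections 3.1, 3.2 and 3.3 carry out the three steps and can be read independently. Section 4 discusses the consequences and what remains open.

\section{Backgrounds}

\subsection{DNN: structure, data and training algorithm}
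A ReLU network alternates affine maps with the coordinatewise map $t\mapsto t_+=\max(t,0)$, and ends with an affine map. For $K\ge2$, let $\mathcal P_K$ be the class of maps that are affine on the interiors of at most $K$ convex polyhedra tiling $\R^N$, each with at most $K$ facets. Continuity is not required. Since $W$ hyperplanes cut $\R^N$ into at most $(W+1)^N$ regions, a network with $L$ hidden layers of width $W$ belongs to $\mathcal P_K$ with
\begin{equation}\label{eq:pieces}
K=(W+1)^{NL}.
\end{equation}
Let $F\in\mathcal P_K$ and $M=N$. The pieces on which $F$ is not invertible contribute a singular measure to $F_\#p$. The others contribute the density
\begin{equation}\label{eq:rho}
\rho=\sum_i p_i\one_{\Omega_i},\qquad p_i(y)=|\det A_i|\,p(A_iy+b_i),
\end{equation}
where $\Omega_i$ is the image of the $i$-th piece and $y\mapsto A_iy+b_i$ is the inverse branch. In particular $\|\rho-q\|\le\|F_\#p-q\|$.

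A \emph{gate} is a map $\ell(x)\one_{\{h(x)>0\}}$, where $\ell:\R^N\to\R^M$ is affine and $h$ is a non-constant real affine function. The next lemma is essentially \cite[Remark 3.3]{DJK}.

\begin{lemma}\label{lem:gate}
Let $G$ be a sum of $J$ gates, let $X$ have a density, and let $\delta>0$. Some ReLU network $F$ with one hidden layer of width $(M+1)J$ satisfies $\mathbb P(F(X)\ne G(X))\le\delta$.
\end{lemma}
\begin{proof}
We have $(\lambda h+\ell_i)_+-(\lambda h)_+=\ell_i\one_{\{h>0\}}$ wherever $\lambda|h|>|\ell_i|$. Take $\lambda$ large.
\end{proof}

Call a probability density \emph{admissible} if it equals $\e^{-V}$ for a real polynomial $V$ of even degree $d\ge2$ with $V(x)\ge c|x|^d-C$. The densities \eqref{eq:family} are admissible. Throughout, $c$ and $C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on the two densities.

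The training model of \cite{GX} does not restrict the networks under consideration. Its loss is the squared output error relative to a reference network, plus a multiple of the squared parameter distance to that network. Any network can serve as the reference, and it is then the unique minimizer.

\subsection{Renormalization group method}
The scale transformation in \cite{GX} is $x\mapsto Z(\lambda)^{1/2}x/\lambda$. It replaces $\theta_r$ by $s^r\theta_r$ with $s=Z(\lambda)/\lambda^2$. Hence the RG trajectory, and any finite non-zero limit of it, lie in $\mathcal O(\theta)$. Conversely, when $M=N$ every point of $\mathcal O(\theta)$ is reached exactly by a dilation, which is a network of width $2N$.

\subsection{Three classical results}
\emph{V.~Markov's coefficient inequality} (see \cite{Riv}). If a real polynomial $P$ of degree at most $n$ satisfies $|P|\le1$ on $[-1,1]$, then $|P^{(m)}(0)|\le n^m$.

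\emph{The Remez inequality} \cite{BG}. If $P$ is a real polynomial of degree at most $d$, $\mathcal K\subset\R^m$ is a convex body and $E\subset\mathcal K$ has positive measure, then $\sup_{\mathcal K}|P|\le(4m|\mathcal K|/|E|)^d\sup_E|P|$.

\emph{Wilkie's theorem} \cite{Wil}. The real field expanded by the Pfaffian functions on $\R$ is o-minimal. In particular, a definable function on $(0,1/2)$ is positive, negative or identically zero on some interval $(0,u_0)$. For a polynomial $V$, the function $\e^{-V}$ and its antiderivatives are Pfaffian.

\section{Method and results}

\subsection{Canonical renormalization from form invariance}

\subsubsection{Separation of Hamiltonians and of Boltzmann factors}
We begin Step 1 by separating an off-orbit Hamiltonian from all affine substitutions in $\mathcal H_\theta$. For a polynomial $f$, let $[f]$ be the largest modulus of a coefficient of $f-f(0)$.

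\begin{lemma}\label{lem:gap}
If $M=N$ and $\tilde\theta\notin\mathcal O(\theta)$, then $\inf_{A,b}\,[\mathcal H_{\tilde\theta}-\mathcal H_\theta(A\,\cdot+b)]>0$.
\end{lemma}
\begin{proof}
Suppose that the quantity tends to zero along $(A_j,b_j)$. Differentiating at the origin gives
\[
A_j^T\nabla\mathcal H_\theta(b_j)\to0,\qquad A_j^T\nabla^2\mathcal H_\theta(b_j)A_j\to2\tilde\theta_1I.
\]
So $A_j$ is eventually invertible, and it is bounded because $\nabla^2\mathcal H_\theta\succeq2\theta_1I$. Write $\mathcal H_\theta(x)=h(|x|)$. The two limits imply
\[
\frac{h'(|b_j|)^2}{h''(|b_j|)}=\nabla\mathcal H_\theta(b_j)^T\big(\nabla^2\mathcal H_\theta(b_j)\big)^{-1}\nabla\mathcal H_\theta(b_j)\to0.
\]
The function $h'^2/h''$ is positive on $(0,\infty)$ and tends to infinity, so $b_j\to0$. A limit point $A$ of $A_j$ then satisfies $\mathcal H_{\tilde\theta}=\mathcal H_\theta\circ A$ and $A^TA=(\tilde\theta_1/\theta_1)I$. Hence $\tilde\theta\in\mathcal O(\theta)$.
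\end{proof}

Many branches may overlap in \eqref{eq:rho}, and their Hamiltonians may be arbitrarily close to one another. The next estimate is uniform under such clustering.

\begin{lemma}\label{lem:turan}
Let $\Lambda\ge K\ge2$ and $k\le K$. Let $g_1,\dots,g_k$ be real univariate polynomials of degree at most $d$ with $\Lambda^{-1}\le[g_i]\le\Lambda$. Then for all real $c_i$,
\[
\int_{-1}^1\Big|1-\sum_{i=1}^kc_i\e^{g_i(t)}\Big|\,dt\ge\Lambda^{-CK^2},\qquad C=C(d).
\]
\end{lemma}
\begin{proof}
After merging terms we may assume that the $g_i'$ are distinct. Then $1,\e^{g_1},\dots,\e^{g_k}$ are linearly independent, as their growth at $+\infty$ shows. Their Wronskians have the form
\[
\Wr(\e^{g_1},\dots,\e^{g_i})=P_i\e^{g_1+\dots+g_i},\qquad
\Wr(\e^{g_1},\dots,\e^{g_i},1)=Q_i\e^{g_1+\dots+g_i},
\]
with non-zero polynomials $P_i,Q_i$ of degree at most $dK^2$, and $P_0=Q_0=1$. Let
\[
\mathcal D_if=\Wr(\e^{g_1},\dots,\e^{g_i},f)/\Wr(\e^{g_1},\dots,\e^{g_i}).
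\]
This is the monic operator of order $i$ that annihilates $\e^{g_1},\dots,\e^{g_i}$. Since $\mathcal D_{i-1}\e^{g_i}=\e^{g_i}P_i/P_{i-1}$,
\[
\mathcal D_i=(\partial-\omega_i)\mathcal D_{i-1},\qquad\omega_i=g_i'+P_i'/P_i-P_{i-1}'/P_{i-1}.
\]
Therefore $u_i=\mathcal D_i1=Q_i/P_i$ satisfies
\begin{equation}\label{eq:ratio}
u_i/u_{i-1}=Q_{i-1}'/Q_{i-1}-P_i'/P_i-g_i'.
\end{equation}

We first bound $u_k$ at a distant point. Let $\Sigma$ be the set of complex zeros of all $P_i,Q_i,g_i'$, so that $|\Sigma|\le CK^3$. For any $\varrho\ge1$ there is a real $t_0$ with $|t_0|\le CK^3\varrho$ at distance at least $\varrho$ from $\Sigma$. For $z\in\Sigma$,
\[
\frac{|t_0-z|}{1+|z|}\ge\frac{\varrho}{1+|t_0|+\varrho}\ge cK^{-3}.
\]
If $g_i'=a\prod(t-z_l)$, its coefficients are at most $|a|\prod(1+|z_l|)$. Hence $|g_i'(t_0)|\ge cK^{-3d}/\Lambda$, independently of $\varrho$. The other two terms in \eqref{eq:ratio} have total modulus at most $2dK^2/\varrho$ at $t_0$. Taking $\varrho$ to be a large fixed power of $\Lambda$ gives $|u_k(t_0)|\ge\Lambda^{-CK}$.

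Next choose $r=cK^{-3}\le1/2$ and $t_1\in[-1/2,1/2]$ at distance at least $3r$ from $\Sigma$. Let $J=[t_1-r,t_1+r]$. For $t\in J$ and $z\in\Sigma$, the ratio $|t-z|/|t_0-z|$ lies between $\Lambda^{-C}$ and $\Lambda^C$. Factoring $P_k$ and $Q_k$, we see that $u_k$ has constant sign on $J$, and $|u_k|\ge\Lambda^{-CK^2}$ there.

Let $f=1-\sum c_i\e^{g_i}$ and $\phi(t)=(1-(t-t_1)^2/r^2)^K$. As $\mathcal D_kf=u_k$, integration by parts gives
\[
\int_J\phi u_k=\int_Jf\cdot(-\partial-\omega_1)\cdots(-\partial-\omega_k)\phi.
\]
On the complex disc of radius $2r$ about $t_1$ we have $|\omega_i|\le\Lambda^C$ and $|\phi|\le5^K$. Apply Cauchy's estimate $k$ times, shrinking the radius by $r/K$ each time. The factor multiplying $f$ is then at most $\Lambda^{CK}$ on $J$. Since $\int_J\phi\ge cr/K$, the lemma follows.
\end{proof}

\subsubsection{The lower bound}
By \eqref{eq:pieces}, the next theorem implies Theorem \ref{thm:main}(1).

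\begin{theorem}\label{thm:lower}
If $M=N$ and $\tilde\theta\notin\mathcal O(\theta)$, then $\|F_\#p-q\|\ge\exp(-CK^2\log K)$ for all $F\in\mathcal P_K$.
\end{theorem}
\begin{proof}
Put $n=C_0K^2\log K$ with $C_0$ large, and suppose that $\|F_\#p-q\|\le\e^{-n}$. The constants below do not depend on $C_0$.

In \eqref{eq:rho}, the mass of $p_i$ outside $E_i=\{|A_iy+b_i|\le n\}$ is at most $\e^{-2n}$. If $A_i$ has operator norm at least $n^3$, then $E_i$ lies in a slab of half-width $n^{-2}$. There are at most $K^2+K\le2n$ such slabs and facet hyperplanes of the $\Omega_i$. Their $n^{-2}$-neighbourhoods cover a fraction $O(1/n)$ of the unit ball. So some ball $\mathcal B$ of radius $n^{-2}$, centred in the unit ball, meets none of these slabs and hyperplanes.

Keep only the indices $i$ with $\mathcal B\subset\Omega_i$ and $E_i\cap\mathcal B\ne\emptyset$. For these, $A_i$ and $b_i$ are $O(n^3)$. By Lemma \ref{lem:gap}, the polynomials $f_i=\log(p_i/q)$ satisfy $c\le[f_i]\le n^C$. The discarded terms have mass at most $K\e^{-2n}$ in $\mathcal B$, and $q\ge c$ there. Thus
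\[
\int_{\mathcal B}\Big|1-\sum_i\e^{f_i}\Big|\le C\e^{-n}.
\]

Choose $y$ uniformly in the ball concentric with $\mathcal B$ of half its radius, and independently choose $v$ uniformly in $\{|v|\le n^{-2}/2\}$. Put $g_i(t)=f_i(y+tv)$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$,
\[
\int_{-1}^1\Big|1-\sum_i\e^{g_i}\Big|\le n^C\e^{-n}.
\]
The polynomial $g_i'(0)=v\cdot\nabla f_i(y)$ in $(y,v)$ has supremum norm at least $c$ on $\{|y|\le2,|v|\le1\}$. By the Remez inequality, for $C$ large enough the event $|g_i'(0)|<n^{-C}$ has probability at most $1/(3K)$. Hence for some $(y,v)$ the last display holds and Lemma \ref{lem:turan} applies with $\Lambda=n^C$. This gives $n\le CK^2\log n$, which is false when $C_0$ is large.
\end{proof}

So if the $N$ features of a ReLU network have a law of exactly the form \eqref{eq:family}, their couplings are an RG transform of those of the data. No assumption on training or on correlation functions is needed.

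\subsection{Non-canonical renormalization by one hidden layer}
We turn to Step 2, so $N\ge2$. We introduce a class of laws that one hidden layer produces very accurately, and then decompose the target into such laws. Below, $n$ is a sufficiently large integer, $\T=\R/\Z$ and $\psi(t)=\e^{2\pi\ii t}$.

\subsubsection{Waves and their realization}
A \emph{wave} is the law of
\[
\Phi_1(Y_1)+\dots+\Phi_N(Y_N),
\]
where each $\Phi_i:\T\to\R^N$ is piecewise affine with at most four breakpoints, possibly discontinuous, and $Y\in\T^N$ has density
\begin{equation}\label{eq:wave}
1+\re\big(\zeta\psi(k\cdot y)\big).
\end{equation}
Here $\zeta\in\mathbb C$ satisfies $|\zeta|\le1/2$, and $k\in\{0,1\}^N$ has \emph{at least two} non-zero entries. This last condition is what allows a single hidden layer, and it is where $N\ge2$ is needed.

\begin{lemma}\label{lem:realize}
Let $p$ be admissible and let $\mu$ be a convex combination of $J$ waves. There is a sum $G$ of at most $CJn^N$ gates with $\|G_\#p-\mu\|\le C\e^{-n}$. The constant and the threshold for $n$ depend only on $p$.
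\end{lemma}
\begin{proof}
For each allowed $k$, pick $i_0$ with $k_{i_0}=1$. Set $a_i=1$ for $i\ne i_0$, and $a_{i_0}=1-\sum_ik_i$. Then $k\cdot a=0$ and \emph{every $a_i$ is non-zero}. As $a$ has an entry $1$, it is the last column of some $A\in GL_N(\Z)$. We have $A^Tk=(k',0)$ with $0\ne k'\in\Z^{N-1}$. Write $x=(x',x_N)$ and $\ell(x')=A(x',0)$. Fix $\sigma\in(0,1)$ so that, for each of the finitely many $k$,
\begin{equation}\label{eq:tube}
|\ell(x')|_\infty\le\frac1{10N}\qquad\text{whenever }|x'|_\infty\le\sigma.
\end{equation}

\emph{Extracting a uniform variable.} Let $p=\e^{-V}$ with $\deg V=d$. Divide $X$ by a large constant times $n^{1/d}$, and keep the notation $X,p$. This change can be absorbed into the gates. Now $\mathbb P(|X|_\infty>\sigma)\le\e^{-n}$. Young's inequality gives $\re V(x+\ii\eta)\ge c|x|^d-C|\eta|^d-C$, so the rescaled density satisfies
\[
\int|p(x+\ii\eta)|\,dx\le\e^{Cn}\qquad(|\eta|\le1).
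\]
Let $\chi(\xi)=\mathbb E\psi(-\xi\cdot X)$. Shifting contours yields
\begin{equation}\label{eq:fourier}
|\chi(\xi)|\le\e^{Cn-2\pi|\xi|},\qquad
\int\Big|\int p(x)\psi(-tx_N)\,dx_N\Big|\,dx'\le\e^{Cn-2\pi|t|}.
\end{equation}
Let $D$ be a large fixed integer multiple of $n$, and let $\{\cdot\}$ denote the fractional part. By Poisson summation, $(X',\{DX_N\})$ has density
\[
\sum_{j\in\Z}\psi(ju)\int p(x)\psi(-jDx_N)\,dx_N.
\]
By \eqref{eq:fourier}, its law is within $\e^{-n}$ of that of $(X',U)$, where $U$ is uniform on $[0,1)$ and independent of $X'$.

\emph{Producing one wave from $(X',U)$.} Since $X\to0$ in probability as $n\to\infty$, we have $|\chi(k',0)|\ge1/2$. Put $\zeta'=\zeta/\chi(k',0)$, so that $|\zeta'|\le1$. Independently of $(X',U)$, choose $g\in(D^{-1}\Z/\Z)^{N-1}$ with probabilities
\[
D^{1-N}\big(1+\re(\zeta'\psi(k'\cdot g))\big).
\]
The Fourier coefficients of $X'+g$ on $\T^{N-1}$ at $0,k',-k'$ are $1,\zeta/2,\bar\zeta/2$. Its other non-zero coefficients have frequencies congruent to these modulo $D$, hence of modulus at least $D/2$. By \eqref{eq:fourier} their moduli sum to at most $\e^{-n}$. For any numbers $t_g$, the variable $U+t_g$ is uniform on $\T$ and independent of $(X',g)$. Since $A$ is an automorphism of $\T^N$, the law of
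\[
A(X'+g,U+t_g)=\ell(X')+aU+\beta\pmod{\Z^N},\qquad\beta=A(g,t_g),
\]
is within $\e^{-n}$ of \eqref{eq:wave}. Thus the wave is within $\e^{-n}$ of a mixture of the $D^{N-1}$ laws of $\Psi_g(X',U)$, where
\[
\Psi_g(x',u)=\sum_{i=1}^N\Phi_i\big(\ell_i(x')+a_iu+\beta_i\big).
\]

\emph{Confining each $\Psi_g$ to a slab.} Because $a_i\ne0$, a uniform choice of $t_g$ makes each $\beta_i$ uniform on $\T$. The probability that some $\beta_i$ is within $1/(10N)$ of a breakpoint of $\Phi_i$ is then at most $8/10$. Fix $t_g$ for which this does not happen.

Regard $\Phi_i$ as periodic on $\R$, and let $|x'|_\infty\le\sigma$. There are at most $4|a_i|$ breakpoints between $\beta_i$ and $\beta_i+a_i$. By \eqref{eq:tube}, the argument $\ell_i(x')+a_iu+\beta_i$ lies on one side of each of them for all $u\le0$, and on the other side for all $u\ge1$. For $0\le u\le1$ it meets no other breakpoint. Hence, for $0<u<1$ and off finitely many hyperplanes,
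\[
\Psi_g=\lambda_0+\sum_\nu\lambda_\nu\one_{\{h_\nu>0\}}.
\]
Here the sum has at most $C$ terms, all $\lambda_\nu$ and $h_\nu$ are affine, $h_\nu<0$ for $u\le0$, and $h_\nu>0$ for $u\ge1$. Therefore, almost everywhere on the whole tube $\{|x'|_\infty\le\sigma,\ u\in\R\}$,
\begin{equation}\label{eq:slab}
\Psi_g\one_{\{0<u<1\}}=\lambda_0\one_{\{u>0\}}+\sum_\nu\lambda_\nu\one_{\{h_\nu>0\}}-\Big(\lambda_0+\sum_\nu\lambda_\nu\Big)\one_{\{u>1\}}.
\end{equation}

\emph{Assembling the slabs.} We now have at most $JD^{N-1}$ maps $\Psi$, with weights summing to one. Partition $[0,1)$ into intervals whose lengths are these weights. If $\{Dx_N\}$ lies in the interval of $\Psi$, let $u\in[0,1)$ be its relative position there, and put $G_0(x)=\Psi(x',u)$. The preceding estimates give $\|(G_0)_\#p-\mu\|\le2\e^{-n}$. The cube $|x|_\infty\le\sigma$ meets at most $2JD^N$ of the resulting slabs, and on each slab $u$ is affine in $x_N$. By \eqref{eq:slab}, $G_0$ agrees almost everywhere on this cube with a sum $G$ of $CJD^N$ gates. The complement of the cube has probability at most $\e^{-n}$.
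\end{proof}

\subsubsection{Decomposition of the target into waves}
Let $b_m=B_m/m!$ be the normalized Bernoulli polynomials. We use their standard properties
\begin{equation}\label{eq:bern}
\frac{t\e^{tu}}{\e^t-1}=\sum_{m\ge0}b_m(u)t^m\ \ (|t|<2\pi),\qquad
\int_0^1b_m^{(l)}=\delta_{lm},\qquad\sup_{[0,1]}|b_m|\le\frac4{(2\pi)^m}.
\end{equation}
Multi-indices $\alpha$ range over $\{0,\dots,n\}^N$, and $b_\alpha(u)=\prod_ib_{\alpha_i}(u_i)$. For $z,z'\in\Z^N$ and a function $f$ on the unit cube, put
\[
Q_z=z+[0,1)^N,\qquad\mu_{zz'}=\tfrac12(\one_{Q_z}+\one_{Q_{z'}}),\qquad
f^{zz'}=f(\cdot-z)\one_{Q_z}-f(\cdot-z')\one_{Q_{z'}}.
\]
Call a wave \emph{simple} if it is supported on at most two cells $Q_z$, and its density on each of them is a sum of at most $3\cdot4^N$ terms $a\psi(\xi\cdot y)$ with $|a|\le1$ and $|\xi|_\infty\le1$. The next lemma moves a polynomial perturbation from one cell to another.

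\begin{lemma}\label{lem:transfer}
Let $\alpha\ne0$, and let $t$ be real with $|t|\le t_\alpha:=2^{-3N-1}\alpha!\,(8n)^{-3|\alpha|}$. Then $\mu_{zz'}+tb_\alpha^{zz'}$ is within $C\e^{-n}$ of a finite convex combination of simple waves supported on $Q_z\cup Q_{z'}$. Here $C=C(N)$.
\end{lemma}
\begin{proof}
Choose $j$ such that $\alpha_i\ne0$ for some $i\ne j$. Let $S=\{i:\alpha_i\ne0\}\cup\{j\}$ and let $k$ be its indicator vector. Then $2\le|S|\le2|\alpha|$. Let $\mathbf e_i$ be the coordinate vectors. For $i\notin S$, put $\Phi_i(y)=y\mathbf e_i$ on $[0,1)$.

For $i\in S$ and $0<w\le1/4$ we define two maps $\Phi^\pm_{i,w}$. Each cuts $\T$ into arcs and sends the point at relative position $u\in[0,1)$ of an arc to $u\mathbf e_i$ plus an offset.
\begin{itemize}
\item For $i\ne j$ all offsets are zero. The map $\Phi^+_{i,w}$ cuts at $0,w$, and $\Phi^-_{i,w}$ cuts at $0,w/2,w$.
\item For $i=j$ both maps cut at $0,w,1/2,1/2+w$. The successive offsets are $z,z,z',z'$ for $\Phi^+_{j,w}$, and $z',z,z,z'$ for $\Phi^-_{j,w}$.
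\end{itemize}
For $-1/4\le w<0$, put $\Phi^\pm_{i,w}(y)=\Phi^\pm_{i,|w|}(-y)$. For every choice of signs and parameters, $\sum_i\Phi_i(y_i)$ maps the uniform law on $\T^N$ to $\mu_{zz'}$. The resulting waves are simple.

Push the complex measure $\psi(y)\,dy$ forward by $\Phi^+_{i,w}$ and by $\Phi^-_{i,w}$, and subtract. For $i\ne j$ the difference has density
\[
f_{i,w}(u)=|w|\Big(\psi(wu)-\tfrac12\psi\big(\tfrac{wu}2\big)-\tfrac12\psi\big(\tfrac{w(u+1)}2\big)\Big)
\]
on the segment $\{u\mathbf e_i\}$. For $i=j$ it has density $f_{j,w}(u)=2|w|\psi(wu)$ on $\{z+u\mathbf e_j\}$, minus the same density on $\{z'+u\mathbf e_j\}$. The generating function \eqref{eq:bern}, taken at $2\pi\ii w$ and at $\pi\ii w$, gives
\begin{equation}\label{eq:series}
f_{i,w}=\omega(w)\sum_{m\ge0}\lambda_{i,m}(2\pi\ii)^mw^{m+1}b_m,\qquad\omega(w)=\frac{\psi(w)-1}{2\pi\ii|w|}.
\end{equation}
Here $\lambda_{i,m}=1-2^{-m}$ for $i\ne j$, and $\lambda_{j,m}=2$. Note that $1/2\le|\omega|\le1$, that $\lambda_{i,\alpha_i}\ge1/2$ for all $i\in S$, and that the $m$-th term is $O(4^{-m})$.

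Given $\mathbf w=(w_i)_{i\in S}$ and signs $(s_i)_{i\in S}$, take the wave with maps $\Phi^{s_i}_{i,w_i}$ and amplitude $\zeta\prod_is_i$. Its average over all signs is
\begin{equation}\label{eq:average}
\mu_{zz'}+2^{-|S|}\re\big(\zeta f_{\mathbf w}^{zz'}\big),\qquad f_{\mathbf w}(u)=\prod_{i\in S}f_{i,w_i}(u_i).
\end{equation}

It remains to isolate one term of \eqref{eq:series}. Let $0\le m\le n$. On polynomials of degree at most $n+1$ with the supremum norm on $[-1/4,1/4]$, the coefficient of $w^{m+1}$ is a functional of norm at most $(8n)^{m+1}/m!$, by V.~Markov's inequality. By finite-dimensional duality it is represented by a finitely supported real measure $\nu_m$ with the same norm bound. After deleting any atom at $0$, we still have $\int w^{l+1}d\nu_m=\delta_{lm}$ for $0\le l\le n$. Set
\[
d\gamma_i=\frac{d\nu_{\alpha_i}}{\omega\,\lambda_{i,\alpha_i}(2\pi\ii)^{\alpha_i}},\qquad\gamma=\bigotimes_{i\in S}\gamma_i,\qquad
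\Gamma=\|\gamma\|\le\frac{4^N(8n)^{3|\alpha|}}{\alpha!}.
\]
Uniformly on $[0,1]$, the function $\int f_{i,w}\,d\gamma_i(w)$ is $O(\|\gamma_i\|)$ and differs from $b_{\alpha_i}$ by $O(4^{-n}\|\gamma_i\|)$. Hence $\int f_{\mathbf w}\,d\gamma=b_\alpha+O(4^{-n}\Gamma)$. Now average \eqref{eq:average} over $\mathbf w$ with law $|\gamma|/\Gamma$, taking
\[
\zeta(\mathbf w)=2^{|S|}\,t\,\Gamma\,\frac{d\gamma}{d|\gamma|}(\mathbf w).
\]
Since $|t|\le t_\alpha$, we have $|\zeta|\le1/2$. The average equals $\mu_{zz'}+tb_\alpha^{zz'}$ up to an error $O(4^{-n}|t|\Gamma)=O(4^{-n})$.
\end{proof}

\begin{lemma}\label{lem:decompose}
Let $q$ be admissible on $\R^N$. Some dilation of $q$ is within $C\e^{-n}$ of a convex combination of at most $Cn^{5N}$ waves.
\end{lemma}
\begin{proof}
Write $q=\e^{-V}$ with $\deg V=d$. Put $T=C_1n^{1/d}$, $B=\lceil C_2n^4\rceil$ and $\eta=n/B$, where $C_1$ and then $C_2$ are large constants. Replace $q$ by $(T/B)^Nq(Ty/B)$, and let $\Omega=[-B,B)^N$. We fix $C_1$ so that the mass of $q$ outside $\Omega$ and its supremum on $\partial\Omega$ are at most $\e^{-2n}$. Multiplying by $1+O(\e^{-2n})$, we may assume that $\int_\Omega q=1$.

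The gradient of $V(Ty/B)$ is $O(T^d/B)=O(\eta)$ on the complex polydisc $|y|_\infty\le2B$. Consequently, for $y\in\overline\Omega$ and complex $\xi$ with $|\xi|_\infty\le1/\eta$,
\begin{equation}\label{eq:cauchy}
|q(y+\xi)|\le Cq(y),\qquad|\partial^\alpha q(y)|\le C\alpha!\,\eta^{|\alpha|}q(y),
\end{equation}
with $C$ independent of $C_2$. For the cells $Q_z\subset\Omega$, define
\[
a_{z,\alpha}=\int_{Q_z}\partial^\alpha q,\qquad\pi_z=a_{z,0}.
\]
We claim that
\begin{equation}\label{eq:EM}
\Big|q(z+u)-\sum_\alpha a_{z,\alpha}b_\alpha(u)\Big|\le C\pi_z\e^{-n}\qquad(u\in[0,1)^N).
\end{equation}
By \eqref{eq:bern}, this expansion is exact for polynomials of degree at most $n$. So it suffices to estimate it for the remainder $r$ after the Taylor polynomial of total degree $n$ at $z$. By \eqref{eq:cauchy}, $|r|\le C\pi_z((n+1)\eta)^{n+1}\le C\pi_z\e^{-n}$ on the polydisc of radius $n+1$ about $z$. As $\alpha!\le n^{|\alpha|}$, Cauchy's estimate gives the same bound for $\partial^\alpha r$ on $Q_z$. Since $\sum_\alpha\sup|b_\alpha|\le C$, the claim follows.

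For $\alpha\ne0$, integrate once in a variable with $\alpha_i\ge1$ and use \eqref{eq:cauchy} on $\partial\Omega$. This gives
\begin{equation}\label{eq:cancel}
\Big|\sum_za_{z,\alpha}\Big|=\Big|\int_\Omega\partial^\alpha q\Big|\le CB^{N-1}\e^{-2n}\le C\e^{-n}.
\end{equation}
The perturbations thus cancel across cells, which is why transfers between cells suffice. Indeed, consider
\[
\mu=\sum_{z,z'}\pi_z\pi_{z'}\Big(\mu_{zz'}+\sum_{\alpha\ne0}\frac{a_{z,\alpha}}{\pi_z}b_\alpha^{zz'}\Big).
\]
Its density at $z+u\in Q_z$ is
\[
\pi_z+\sum_{\alpha\ne0}\Big(a_{z,\alpha}-\pi_z\sum_{z'}a_{z',\alpha}\Big)b_\alpha(u).
\]
By \eqref{eq:EM} and \eqref{eq:cancel}, $\|\mu-q\|\le C\e^{-n}$. By \eqref{eq:cauchy}, for $C_2$ large,
\[
\sum_{\alpha\ne0}\frac{|a_{z,\alpha}|}{\pi_zt_\alpha}\le C\sum_{\alpha\ne0}(512/C_2)^{|\alpha|}\le1.
\]
Hence $\mu$ is a convex combination of the measures $\mu_{zz'}\pm t_\alpha b_\alpha^{zz'}$. By Lemma \ref{lem:transfer}, $q$ is within $C\e^{-n}$ of a finite convex combination of simple waves supported in $\Omega$.

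Finally we reduce the number of terms. Replace the density of each simple wave, cell by cell, by its Taylor polynomial of degree $n$. The error is at most $C\e^{-n}$. The replacements lie in a real vector space of dimension at most $(2B)^N(n+1)^N\le Cn^{5N}$. By Carath\'eodory's theorem, their convex combination equals a convex combination of $Cn^{5N}$ of them. Restoring the corresponding waves costs another $C\e^{-n}$.
\end{proof}

\subsubsection{The construction and its consequence}
The next theorem contains Theorem \ref{thm:main}(2). It also covers the logistic activation, whose values lie in $(0,1)$ as in \cite{GX}.

\begin{theorem}\label{thm:upper}
Let $N\ge2$ and $1\le M\le N$. Let $p$ on $\R^N$ and $q$ on $\R^M$ be admissible. For $0<\varepsilon\le1/2$ there is a ReLU network $F$ with one hidden layer of width at most $C\log^{6N}(1/\varepsilon)$ such that $\|F_\#p-q\|\le\varepsilon$. The same holds for logistic networks with two hidden layers and an affine feature layer.
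\end{theorem}
\begin{proof}
If $M<N$, take the product of $q$ with the density proportional to $\e^{-|y|^d}$ on $\R^{N-M}$, where $d=\deg\log q$, and discard the extra outputs at the end. So assume $M=N$. Lemmas \ref{lem:decompose} and \ref{lem:realize}, followed by the inverse dilation, give a sum $G$ of $Cn^{6N}$ gates with $\|G_\#p-q\|\le C\e^{-n}$. Take $n=\log(1/\varepsilon)+O(1)$ and apply Lemma \ref{lem:gate}.

Now let $\varsigma(t)=1/(1+\e^{-t})$. For a scalar gate $\ell\one_{\{h>0\}}$, the first layer supplies $v_1=4\varsigma(\ell/\lambda)-2$ and $v_2=\varsigma(-\lambda h)$. As $\lambda\to\infty$,
\[
4\lambda\big(\varsigma(v_1-\lambda v_2)-\varsigma(-\lambda v_2)\big)\to\ell\one_{\{h>0\}}
\]
in $C^1$ on compact subsets of $\{h\ne0\}$. Summing gives networks $F_\lambda$ that converge to $G$ in this sense. The pieces on which $G$ is not invertible have a null image, so their $p$-mass is at most $C\e^{-n}$. Thus all but $C\e^{-n}$ of the mass lies in finitely many disjoint closed cubes that avoid the gate hyperplanes and on which $G$ is affine and invertible. On each cube $F_\lambda$ is eventually a diffeomorphism onto its image. The image densities converge almost everywhere by the change of variables formula, and in $L^1$ by Scheff\'e's lemma. Hence $\limsup_\lambda\|(F_\lambda)_\#p-q\|\le C\e^{-n}$.
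\end{proof}

For $N\ge2$, therefore, form invariance up to an error $W^{-a}$ places no restriction on the feature couplings as $W\to\infty$, however large $a$ is. Even the number of interactions is unconstrained.

\subsection{The correspondence for one-component data}

\subsubsection{Two monotone quantities}
In Step 3 we have $M=N=1$. For a piecewise smooth density $\rho$ and $\lambda>0$, define
\[
a_1[\rho]=|\rho'|^{1/2},\qquad a_2[\rho]=\Big(\frac{\rho'^2}{\rho}-\rho''\Big)_+^{1/3},\qquad
\mathcal A_{j,\lambda}(\rho)=\int_{\{\rho>0\}}\big(a_j[\rho]-\lambda\rho\big)_+.
\]
Derivatives are taken pointwise, so jumps are ignored. Both $a_j$ are subadditive, since fractional powers are subadditive and $(\sum p_i')^2/\sum p_i\le\sum p_i'^2/p_i$. In \eqref{eq:rho} we also have $a_j[p_i](y)=|A_i|\,a_j[p](A_iy+b_i)$. The pieces of $F$ are disjoint, so a change of variables gives
\begin{equation}\label{eq:monotone}
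\mathcal A_{j,\lambda}(\rho)\le\mathcal A_{j,\lambda}(p)<\infty.
\end{equation}
These inequalities pass to the limit if the approximation is fast enough.

\begin{lemma}\label{lem:limit}
Let $m\in\{1,2\}$. If the infimum of $K^m\|F_\#p-q\|$ over all $K$ and all $F\in\mathcal P_K$ is zero, then $\mathcal A_{j,\lambda}(q)\le\mathcal A_{j,\lambda}(p)$ for $1\le j\le m$ and all $\lambda>0$.
\end{lemma}
\begin{proof}
Take a sequence with errors $\varepsilon$ such that $K^m\varepsilon\to0$. Along it choose $h>0$ with $Kh\to0$ and $\varepsilon/h^m\to0$. Let $\mathcal G$ be the set of points at distance more than $2h$ from all endpoints of the $\Omega_i$ and all centres $-b_i/A_i$. Its complement has measure at most $12Kh\to0$.

If $y\in\mathcal G$ and $|y'-y|\le h$, then the same branches are present at $y$ and $y'$, and $|A_iy'+b_i|\ge|A_iy+b_i|/2$. With $\omega(x)=\sup_{|x'|\ge|x|/2}|p'''(x')|$, it follows that
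\[
\mathcal M(y):=\sup_{|y'-y|\le h}|\rho'''(y')|\le\sum_i|A_i|^4\omega(A_iy+b_i)\one_{\Omega_i}(y).
\]
Subadditivity and disjointness of the pieces give $\int_{\mathcal G}\mathcal M^{1/4}\le\int_\R\omega^{1/4}<\infty$, uniformly along the sequence. Taylor's formula and the equivalence of norms on quadratic polynomials give, for $y\in\mathcal G$ and $0\le j\le m$,
\[
|(\rho-q)^{(j)}(y)|\le Ch^{-j-1}\int_{y-h}^{y+h}|\rho-q|+Ch^{3-j}\big(\mathcal M(y)+1\big).
\]
The first term has $L^1$ norm $O(\varepsilon/h^j)$, which tends to zero. The second tends to zero in measure on $\mathcal G$. Along a subsequence, $\rho^{(j)}\to q^{(j)}$ almost everywhere for all $j\le m$. Fatou's lemma and \eqref{eq:monotone} finish the proof.
\end{proof}

\subsubsection{Sharp rates}
Together with \eqref{eq:pieces}, the next theorem gives Theorem \ref{thm:main}(3).

\begin{theorem}\label{thm:one}
Let $M=N=1$ and $\tilde\theta\notin\mathcal O(\theta)$. Every $F\in\mathcal P_K$ satisfies $\|F_\#p-q\|\ge cK^{-2}$, and $\|F_\#p-q\|\ge cK^{-1}$ if $\tilde R<R$. Conversely, $\E_1(W)\le CW^{-1}$, and $\E_1(W)\le CW^{-2}$ if $R=1<\tilde R$.
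\end{theorem}
\begin{proof}
Let $x_p(u)$ be the quantile function of $p$, and put $I_p(u)=p(x_p(u))$. On $(0,1/2]$ define
\[
s_p=\frac{I_p'}{I_p}=\frac{|\mathcal H_\theta'|}{p}(x_p),\qquad
\kappa_p=-\frac{I_p''}{I_p}=\frac{\mathcal H_\theta''}{p^2}(x_p),
\]
and likewise for $q$. These functions are continuous and tend to infinity at $0$. By symmetry,
\[
\mathcal A_{1,\lambda}(p)=2\int_0^{1/2}(s_p^{1/2}-\lambda)_+\,du,\qquad
\mathcal A_{2,\lambda}(p)=2\int_0^{1/2}(\kappa_p^{1/3}-\lambda)_+\,du.
\]
The tail estimate $u\sim(p/|\mathcal H_\theta'|)(x_p)$ shows that, as $u\to0$,
\begin{equation}\label{eq:tail}
I_p(u)/u\sim I_p'(u)\asymp(\log(1/u))^{1-1/(2R)},\qquad u^2\kappa_p(u)\to0.
\end{equation}

\emph{Lower bounds.} By Wilkie's theorem, each of $s_q-s_p$ and $\kappa_q-\kappa_p$ is positive, negative or zero on some $(0,u_0)$. If $s_q>s_p$ there, then $\mathcal A_{1,\lambda}(q)>\mathcal A_{1,\lambda}(p)$ for large $\lambda$, and Lemma \ref{lem:limit} gives the bound $c/K$. If $\kappa_q>\kappa_p$ there, the same argument with $\mathcal A_{2,\lambda}$ gives $c/K^2$.

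We show that one of these two cases occurs. By \eqref{eq:tail}, $I_pI_q'-I_qI_p'$ tends to zero at $0$. Differentiating it gives
\[
\big(I_pI_q(s_q-s_p)\big)(u)=\int_0^uI_pI_q(\kappa_p-\kappa_q).
\]
If $\kappa_q<\kappa_p$ near $0$, then $s_q>s_p$ there. If $\kappa_q=\kappa_p$ near $0$, then $I_q/I_p$ is constant near $0$, and hence on $(0,1)$ by analyticity. Since $x_p'=1/I_p$ and $x_p(1/2)=0$, the law $q$ is then a dilation of $p$, which is excluded.

If $\tilde R<R$, then $I_q/I_p\to0$ at $0$ by \eqref{eq:tail}. Its logarithmic derivative $s_q-s_p$ must therefore be positive near $0$, and the bound $c/K$ applies.

\emph{The upper bound $C/W$.} Concavity of $I_p$ gives $0\le s_p\le1/u$. By \eqref{eq:tail}, $s_p'=-\kappa_p-s_p^2=O(u^{-2})$. The same holds for $q$. Put $u_j=(j/k)^3/2$ and $\Delta_j=u_{j+1}-u_j$. For $1\le j<k$ we have $\Delta_j\le Cj^2k^{-3}$ and $\Delta_j/u_j\le7/j$.

Take a subinterval of the cell $[x_p(u_j),x_p(u_{j+1})]$ with mass $w\Delta_j$ and length $l$. On the cell, $p$ varies by a factor $1+O(1/j)$. So on the subinterval $lp=w\Delta_j(1+O(1/j))$, and $lp'/p=w\Delta_js_p(u_j)+O(j^{-2})$. The increasing affine map of the subinterval onto $[-1/2,1/2]$ thus produces the density
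\begin{equation}\label{eq:cell}
w\Delta_j\big(1+w\Delta_js_p(u_j)\,t+O(j^{-2})\big).
\end{equation}
The decreasing map reverses the sign of $t$. The same formula holds for $q$.

Map each cell of $p$ affinely onto the corresponding cell of $q$, treat the positive half-line symmetrically, and send the two remaining tails to $0$. This is a sum of $O(k)$ gates. By \eqref{eq:cell} with $w=1$, the error is $O(u_1+\sum_j\Delta_j/j)=O(1/k)$. Lemma \ref{lem:gate} gives $\E_1(W)\le C/W$.

\emph{The upper bound $C/W^2$.} Suppose that $s_q\le s_p$ on $(0,1/2)$. In the $j$-th cell put $w=(s_q(u_j)/s_p(u_j))^{1/2}$. Split the cell of $p$ into three intervals of relative masses $w$, $(1-w)/2$ and $(1-w)/2$. Map each onto the whole cell of $q$, the first two increasingly and the third decreasingly. In \eqref{eq:cell} the last two linear terms cancel, and the first equals that of $q$. The error becomes $O(u_1+\sum_j\Delta_j/j^2)=O(k^{-2})$.

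It remains to check that $s_q\le s_p$ when $R=1<\tilde R$. Dilations do not change $s_p$, so let $p$ be standard normal. Let $T$ be the increasing map with $T_\#q=p$, and put $v=(\log T')'$ and $H=\mathcal H_{\tilde\theta}$. For $y>0$, let $u$ be the $q$-mass of $(y,\infty)$. Then $T'(y)=I_q(u)/I_p(u)$, so $v(y)=q(y)(s_p-s_q)(u)$. The tail comparison above, with $p$ and $q$ exchanged, shows that $v(y)>0$ for large $y$. From $q=p(T)T'$ we obtain $v=TT'-H'$. Hence $v(0)=0$ and
\[
v''=(2T'^2+H''+v')v+TT'v'-H'''.
\]
Since $H''>0$ and $H'''\ge0$ on $(0,\infty)$, a negative local minimum of $v$ would have $v''<0$, which is impossible. Therefore $v\ge0$, that is, $s_q\le s_p$.
\end{proof}

\section{Conclusion and future works}
Imposed exactly on the law of $N$ ReLU features, the form invariance postulated in \cite{GX} places the couplings on the canonical RG orbit without any other hypothesis. Theorem \ref{thm:main} describes how much error this statement tolerates at fixed depth. For one-component data it tolerates an inverse power of the width. For two or more components it tolerates only an error exponentially small in a power of the width. An approximate correspondence between networks and the RG must therefore use information beyond the form of the feature law, such as a restriction on the weights or on the learning task.

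Three questions remain open.

(1) For one hidden layer, $M=N\ge2$ and an off-orbit target, the least width lies between $c(\log(1/\varepsilon))^{1/(2N+1)}$ and $C\log^{6N}(1/\varepsilon)$. We have not determined the optimal power.

(2) The construction approximates discontinuous gates, and we give no bound on its weights. We do not know whether the same accuracy is possible with weights polynomial in the width.

(3) Our lower bounds require piecewise affine networks and $M=N$. It would be interesting to prove analogues for logistic networks, and for non-Gaussian data with $M<N$.

\end{document}
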